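# Fault–Tolerant Facility Location with Outliers: Constant Factor Approximations for Unit Weights or Bounded Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric fault–tolerant facility location when only $m$ of the clients have to be served. A served client $j$ pays a weighted sum of its distances to its $r_j$ nearest open facilities, with non-increasing weights. For unit weights, arbitrary requirements and arbitrary opening costs, we give a deterministic constant factor approximation that serves exactly $m$ clients. Its factor on the service cost is $5+\varepsilon$. For arbitrary weights we obtain a constant factor when the largest requirement $r$ is fixed.

We then determine the price of backups for equal opening costs. If backups carry at most a fraction $\beta$ of each client's weight, the service cost can be approximated within $1+2\beta+\varepsilon$, with a factor on the opening cost that depends only on $r$ and $\varepsilon$. For unit weights the service factor is $3-2/r+\varepsilon$, and the opening factor depends only on $\varepsilon$. Assuming the Small Set Expansion Hypothesis and $P\ne NP$, the bound $1+2\beta$ is optimal for every fixed weight vector, whatever constant factor is allowed on the opening cost.

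## 1 Introduction

Two extensions of facility location are common in network design. In the *fault–tolerant* version, a client is connected to several facilities, so that it keeps its service when some of them fail [7, 13]. In the version with *outliers*, the designer chooses which $m$ clients to serve [3]. Each version has had a constant factor approximation for more than twenty years. A network that is deployed in stages needs both: only some clients are connected, and each of these must receive all of its backups.

Guha, Meyerson and Munagala [7] gave the first constant factor for the fault–tolerant problem. They presented their results as evidence that fault tolerance leaves the approximability of facility location unchanged. We ask whether this is still so when the clients may be chosen.

The new difficulty is that a client counts only when *all* of its connections are in place. Facilities become complements, as vertices are in the densest subgraph problem. The natural linear program does not capture this, and its gap grows with the requirements.

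We show that constant factors survive in the cases below, and that, under a standard hypothesis, the best constant gets worse. Let $r=\max_j r_j$, and let $\beta$ be the largest fraction of a client's weight that lies on its backups.

- For unit weights, with arbitrary requirements and opening costs, there is an absolute constant factor approximation, whose factor on the service cost is $5+\varepsilon$ (Theorem 4.2).
- For arbitrary non-increasing weights and opening costs, there is a constant factor approximation for each fixed $r$ (Theorem 4.3).
- If the opening costs are equal, or if $r\le2$, the service factor improves to $1+2\beta+\varepsilon$. The opening factor depends only on $r$ and $\varepsilon$, and only on $\varepsilon$ for unit weights (Theorem 4.4).
- Under the Small Set Expansion Hypothesis, it is NP-hard to beat $1+2\beta$ with any constant opening factor, for every fixed weight vector (Theorem 4.5).

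Without outliers, or without backups, a constant opening factor suffices for service factor $1+\varepsilon$. The term $2\beta$ therefore comes entirely from the combination.

The main step is structural. For unit weights, we show that the clients served within a given cost by any solution can be served again by pieces from a catalogue of polynomial size. The pieces share facilities only through one level of hubs, and their total price is within a constant of the original opening cost. We add the catalogue to the linear program. Clients with a large fractional value are handled by the rounding of [7], and the others by a greedy walk through the catalogue.

## 2 Problem Statement

We are given sites $\mathcal F$ and clients $\mathcal D$ in a metric $c$, opening costs $f_i\ge0$, and an integer $m\ge1$. Client $j$ has a requirement $r_j\le|\mathcal F|$ and weights $w_j^{(1)}\ge\dots\ge w_j^{(r_j)}>0$. *Unit weights* means that all of these equal 1.

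For $S\subseteq\mathcal F$, let $c_\ell(j,S)$ be the distance from $j$ to its $\ell$-th nearest member of $S$, which is infinite if $|S|<\ell$. Let $B(j,t)$ be the set of sites within distance $t$ of $j$. Define

$$s_j(S)=\sum_{\ell\le r_j}w_j^{(\ell)}c_\ell(j,S),\qquad W_j=\sum_\ell w_j^{(\ell)},\qquad \beta=\max_j\Big(1-\frac{w_j^{(1)}}{W_j}\Big).$$

A solution is a set $S$ of sites and a set $X$ of $m$ clients. Its *opening cost* is $f(S)=\sum_{i\in S}f_i$, and its *service cost* is $\sum_{j\in X}s_j(S)$. The goal is to minimize their sum.

An *$(a,b)$-approximation* is a polynomial time algorithm that also receives numbers $F,C>0$. If some solution has opening cost at most $F$ and service cost at most $C$, it returns one with costs at most $aF$ and $bC$. Running it with $F=C$ over powers of two gives a $2(a+b)$-approximation for the total cost. If the optimum is zero, a sufficiently small $F=C$ finds it.

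The natural relaxation extends that of [7]. Here $y_i$ says that $i$ is open, $z_j$ that $j$ is served, and $x_{ij}^{(\ell)}$ that $i$ is the $\ell$-th facility of $j$:

$$\sum_i x_{ij}^{(\ell)}=z_j\ \ (\ell\le r_j),\qquad \sum_\ell x_{ij}^{(\ell)}\le\min(y_i,z_j),\qquad 0\le x,y,z\le1. \tag{1}$$

Write $L_j=\sum_{i,\ell}w_j^{(\ell)}c(i,j)x_{ij}^{(\ell)}$.

These constraints are too weak. Take $r$ locations far from one another, where $r$ is a power of two. Each has $r$ sites of cost 1 and, for $t=1,\dots,\log_2r$, has $2^t$ clients of requirement $2^t$. Setting $y_i=1/r$ and $z_j=1/r_j$ serves $r\log_2r$ clients at cost $r$. An integral solution that avoids long connections serves fewer than two clients per open facility. The gap is thus $\Omega(\log r)$.

### 2.1 Previous Results

Jain and Vazirani [13] introduced fault–tolerant facility location with unit weights. Weights and the first constant factor are due to [7]. The factor was later reduced to 2.076 [19] and 1.7245 [1], and weights that need not decrease are treated in [8]. For ordinary facility location, the lower bound 1.463 of [6] has recently been matched up to $\varepsilon$ [9]. Facility location with outliers, without backups, has factors 3 [3] and 2 [12].

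The two extensions have been combined for clustering objectives. Inamdar and Varadarajan [11] consider a common requirement $r$, with clients paying for their $r$-th nearest center. They obtain a constant for $k$-center and $O(r)$ for $k$-median. Chakrabarty, Cote and Sarkar [2] obtain $4t-1$ for $k$-supplier with $t$ distinct requirements. We know of no earlier constant factor for the problem studied here.

Several of our tools are borrowed:

- Filtering comes from [16], and choosing representatives by decreasing requirement appears in [2].
- Padding a center with its nearest neighbors is from [15].
- Separating large from small fractional values, and covering the latter greedily, follows work on partial set cover [10, 4].
- Our recursive greedy walk resembles that of [5].
- Combining solutions for two adjacent prices is a standard Lagrangian device; see [14].

## 3 Constructing Catalogues

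Fix a scale $\mu>0$. For a set $S$ of sites, let $J(S)=\{j:s_j(S)\le\mu\}$.

**Definition 3.1** *A catalogue is a rooted forest in which every node $v$ carries a set $A_v$ of sites and has price $f(A_v)$. Its depth is the largest number of nodes on a root–leaf path.*

*Given $\lambda\ge1$, a leaf covers $j$ if the union $A$ of the sets on its path satisfies $s_j(A)\le\lambda\mu$.*

*The catalogue is $(\sigma,\lambda)$-complete if, for every $S\subseteq\mathcal F$, there is a set of nodes, closed under taking parents and of total price at most $\sigma f(S)$, that contains a covering leaf for each $j\in J(S)$.*

The catalogue must be built without knowing $S$. A site that occurs in several chosen nodes is paid for each time.

### 3.1 Unit Weights

Assume unit weights and fix $\varepsilon\in(0,1/2]$. Put

$$\eta=\frac{\varepsilon}{1+\varepsilon},\qquad a_j=\frac{(1+\varepsilon)\mu}{r_j},\qquad p=\lceil\log_{1+\varepsilon}(2/\varepsilon)\rceil,\qquad q=\Big\lceil\frac{1+\varepsilon}{\eta}\Big\rceil .$$

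The *core* $H_j$ consists of the $\lceil\eta r_j\rceil$ cheapest sites of $B(j,a_j)$, if that ball has so many. Note that $|H_j|\ge\eta r_j=\varepsilon\mu/a_j$.

For the analysis, fix $S$. Scan $J(S)$ in non-increasing order of $r_j$. Make $j$ a *representative* if $c(j,k)>a_j+a_k$ for every earlier representative $k$.

**Proposition 3.1** *The representatives have pairwise disjoint cores, with $\sum_k f(H_k)\le f(S)$ and $\sum_k\eta r_k\le|S|$. Every $j\in J(S)$ has a representative $k$ such that $s_j(A)\le s_k(A)+2(1+\varepsilon)\mu$ for all $A\subseteq\mathcal F$.*

**Proof:** At most $\mu/a_k=r_k/(1+\varepsilon)$ of the $r_k$ facilities serving $k$ lie beyond distance $a_k$. So $B(k,a_k)$ contains at least $\lceil\eta r_k\rceil$ members of $S$. These balls are disjoint, which proves the first sentence.

Each $j\in J(S)$ has a representative $k$ with $r_k\ge r_j$ and $c(j,k)\le a_j+a_k\le2a_j$. Connecting $j$ to the $r_j$ sites of $A$ nearest to $k$ costs at most $s_k(A)+2a_jr_j$. ∎

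Let $N_k$ be the $r_k$ members of $S$ nearest to representative $k$. We cannot buy every $N_k$ separately, since an expensive site may lie in many of them. We show that almost all users of such a site can do without it.

**Definition 3.2** *Let $U_i$ be the set of representatives $k$ with $i\in N_k$. Site $i$ is replaceable for $k\in U_i$ if one of the following holds.*

*(a) Some $h\in U_i$ has $a_h<c(i,h)\le\frac\varepsilon2c(i,k)$.*

*(b) Some $h\in U_i$ has $c(i,h)\le(1+\varepsilon)c(i,k)$ and $\eta r_h\ge r_k$.*

*(c) At least $q$ members $h$ of $U_i$, possibly including $k$, have $c(i,h)\le(1+\varepsilon)c(i,k)$, $(1+\varepsilon)r_h\ge r_k$ and $f(H_h)\le f(H_k)$.*

**Lemma 3.2** *Each site $i$ is irreplaceable for at most $p^2q$ members of $U_i$.*

**Proof:** The balls $B(k,a_k)$ are disjoint, so at most one $k\in U_i$ has $c(i,k)\le a_k$. Consider the other members of $U_i$ for which $i$ is irreplaceable, and let $\delta>0$ be the least of their distances to $i$.

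Since (a) fails, these distances lie in $[\delta,2\delta/\varepsilon)$. Split these representatives into $p$ classes, so that distances within a class differ by a factor of at most $1+\varepsilon$.

Since (b) fails, requirements within a class differ by a factor less than $1/\eta\le2/\varepsilon$. Split each class into $p$ cells, so that requirements within a cell differ by a factor of at most $1+\varepsilon$.

If a cell had $q$ members, the one with the most expensive core would satisfy (c). The total is therefore at most $1+p^2(q-1)\le p^2q$. ∎

A *hub* is the empty set or the core of a client.

**Lemma 3.3** *Each representative $k$ can be given a set $A(k)$ of $r_k$ sites, and a hub $H(k)$ that is empty or the core of a representative, such that*

$$s_k(A(k))\le(3+4\varepsilon)\mu\qquad\text{and}\qquad\sum_k f\big(A(k)\setminus H(k)\big)\le(p^2q+q)f(S).$$

**Proof:** If no site of $N_k$ is replaceable for $k$, take $A(k)=N_k$ and $H(k)=\emptyset$.

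Otherwise let $i$ be the nearest replaceable site, and put $\delta=c(i,k)$. Let $K$ consist of the sites of $N_k$ at distance less than $\delta$ from $k$. All of them are irreplaceable for $k$. We find a set $Z$ such that

$$|K\cup Z|\ge r_k\qquad\text{and}\qquad Z\subseteq B\big(k,(2+\varepsilon)\delta+(1+\varepsilon)a_k\big).\tag{2}$$

**Case (a):** Let $Z=H(k)=H_h$. Its sites are within $c(i,h)+a_h\le\varepsilon\delta$ of $i$. Their distances from $k$ therefore lie between $\delta/2$ and $(1+\varepsilon)\delta$. At most $2\mu/\delta$ sites of $N_k$ are at distance $\delta/2$ or more from $k$, and the others lie in $K\setminus Z$. As $|Z|\ge\varepsilon\mu/a_h\ge2\mu/\delta$, we obtain (2).

**Case (b):** Let $Z=H(k)=H_h$. Here $|Z|\ge r_k$, $c(k,h)\le(2+\varepsilon)\delta$ and $a_h\le a_k$.

**Case (c):** Let $Z$ be the union of $q$ of the cores in question, and let $H(k)=\emptyset$. The cores are disjoint, so $|Z|\ge q\eta r_k/(1+\varepsilon)\ge r_k$. Each has $c(k,h)\le(2+\varepsilon)\delta$ and $a_h\le(1+\varepsilon)a_k$. Moreover $f(Z)\le qf(H_k)$.

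Form $A(k)$ from $K$ and $r_k-|K|$ sites of $Z\setminus K$. Each new site takes the place of one at distance at least $\delta$. Hence

$$s_k(A(k))\le(2+\varepsilon)\mu+(1+\varepsilon)a_kr_k=\big(2+\varepsilon+(1+\varepsilon)^2\big)\mu\le(3+4\varepsilon)\mu .$$

In every case, $A(k)\setminus H(k)$ consists of irreplaceable sites of $N_k$ and other sites of total cost at most $qf(H_k)$. Sum over $k$, using Lemma 3.2 and Proposition 3.1. ∎

**Lemma 3.4** *For unit weights, a $(p^2q+q+1,\ 5+7\varepsilon)$-complete catalogue of depth 2 can be built in polynomial time.*

**Proof:** The roots are the hubs. For each hub $H$ and client $k$, find a set $A$ of $r_k$ sites that minimizes $f(A\setminus H)$ subject to

$$\sum_{i\in A}\Big\lfloor\frac{r_k\,c(i,k)}{\varepsilon\mu}\Big\rfloor\le\frac{(3+4\varepsilon)r_k}{\varepsilon}.$$

A dynamic program over the sites does this, with the number of chosen sites and the value of the sum as its state. If such a set exists, give $H$ a child carrying $A\setminus H$.

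Every set of $r_k$ sites with $s_k(A)\le(3+4\varepsilon)\mu$ satisfies the constraint. Every set that satisfies it has $s_k(A)\le(3+5\varepsilon)\mu$.

Given $S$, choose for each representative $k$ the root $H(k)$ and its child for $k$. By Lemma 3.3, these children exist and cost at most $(p^2q+q)f(S)$ in total. By Proposition 3.1, the distinct chosen roots cost at most $f(S)$, and each client of $J(S)$ has cost at most $(5+7\varepsilon)\mu$ on one of the chosen paths. ∎

### 3.2 Arbitrary Weights

**Lemma 3.5** *For arbitrary weights, an $(r,4^r)$-complete catalogue of depth $r$ can be built in time polynomial for each fixed $r$.*

**Proof:** The nodes are all sequences $(G_t,G_{t-1},\dots,G_\ell)$ of sets of sites, where $1\le\ell\le t\le r$ and $|G_b|=b$ for each $b$. A node carries its last set, and its parent is obtained by deleting that set.

Given nonempty $S$, let $t=\min(r,|S|)$. For each $\ell\le t$, scan the sites $i\in S$ in non-decreasing order of $c_\ell(i,S)$. Keep the set of the $\ell$ members of $S$ nearest to $i$, counting $i$ first, if it is disjoint from the $\ell$-sets kept so far. Then every $i\in S$ has a kept $\ell$-set lying within distance $3c_\ell(i,S)$ of it.

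For $\ell<t$, let each kept $\ell$-set pick one of its members and point to the kept $(\ell+1)$-set of that member. The resulting forest is a part of the catalogue that is closed under parents. Its price is at most $rf(S)$.

For $j\in J(S)$, start from the singleton of its nearest facility and follow the pointers. Let $D_\ell$ be the largest distance from $j$ to the $\ell$-set reached. Then $D_1=c_1(j,S)$ and

$$D_{\ell+1}\le D_\ell+3\big(D_\ell+c_{\ell+1}(j,S)\big).$$

By induction, $D_\ell\le(4^\ell-1)c_\ell(j,S)$. So this path serves $j$ at cost at most $4^rs_j(S)$. ∎

## 4 The Algorithm

Fix $\varepsilon\in(0,1/2]$ and budgets $F,C$ that are met by some solution $(S^*,X^*)$. Suppose that a $(\sigma,\lambda)$-complete catalogue of depth at most $\tau$ is available at every scale.

The program $LP(\mu)$ has the variables of (1). It also has a variable $u_v\ge0$ for each node of the catalogue, and a variable $g_{jv}\ge0$ for each client and node. Besides (1), it requires

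$$\sum_if_iy_i\le F,\qquad L_j\le\mu z_j,\qquad\sum_jz_j\le m,\qquad\sum_jL_j+\mu\Big(m-\sum_jz_j\Big)\le C,\tag{3}$$

$$\sum_vf(A_v)u_v\le\sigma F,\qquad g_{jv}\le u_v,\qquad z_j\le\sum_{v\text{ root}}g_{jv},\qquad g_{jv}\le\sum_{v'\text{ child of }v}g_{jv'}.\tag{4}$$

The last constraint is imposed at inner nodes only. We fix $g_{jv}=0$ when $v$ is a leaf that does not cover $j$, and $u_v=0$ when $f(A_v)>\sigma F$.

The program is feasible for every $\mu$. Open $S^*$ and serve $X^*\cap J(S^*)$. Each omitted member of $X^*$ costs more than $\mu$, so (3) holds. Completeness gives an integral solution of (4).

### 4.1 Phase 1: Filtering at One Scale

Take a feasible solution of $LP(\mu)$. Call $j$ *high* if $z_j\ge\varepsilon/4$, and *low* otherwise. For a high client let $e_j=L_j/z_j$, so that $e_j\le\mu$. Let $\Delta=\sum_{j\text{ low}}z_j$. The scale is *cheap* if $\mu\Delta\le\varepsilon C$.

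**Lemma 4.1** *At a cheap scale we can find a set $Y$ of at most $m$ high clients with*

$$\sum_{j\in Y}e_j+\mu(m-|Y|)\le(1+\varepsilon)C.$$

**Proof:** Take the $m$ high clients of least $e_j$, or all high clients if there are fewer. Since $z_j\le1$, $\sum_jz_j\le m$ and $e_j\le\mu$,

$$\sum_{j\in Y}(\mu-e_j)\ge\sum_{j\text{ high}}z_j(\mu-e_j).$$

Subtract both sides from $\mu m$. By (3), the quantity in the lemma is at most $C+\mu\Delta$. ∎

**Lemma 4.2** *At a scale that is not cheap we can find sites of total cost at most $2^{\tau+4}\sigma F/\varepsilon$, such that at least $m$ clients are high or are served by these sites at cost at most $\lambda\mu$ each.*

**Proof:** It suffices to cover $T=m-\sum_{j\text{ high}}z_j$ low clients. By (3),

$$T\le\Delta+C/\mu\le2\Delta/\varepsilon .$$

At any moment, let $g(v)$ be the sum of $g_{jv}$ over the low clients that are still uncovered. Let $P(v)$ be the sum of $f(A_{v'})u_{v'}$ over the subtree of $v$. If $g(v)>0$, the *ratio* of $v$ is $P(v)/g(v)$.

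A *visit* to such a node proceeds as follows. Record $N=g(v)/u_v$ and buy $A_v$.

- If $v$ is a leaf, mark the clients that it covers. Since $g_{jv}\le u_v$, at least $N$ uncovered low clients become covered.
- Otherwise, while this visit has covered fewer than $N/2$ new low clients, visit a child of least ratio.

During that loop, $g(v)$ retains more than half of its value at the start of the visit. By (4) and averaging, some child has ratio at most twice the ratio that $v$ had at the start.

The algorithm repeatedly visits a root of least ratio. It halts, even in the middle of a visit, as soon as $T$ low clients are covered. Until then, the uncovered low clients have total value at least $\Delta-T\varepsilon/4\ge\Delta/2$. So some root has ratio at most $2\sigma F/\Delta$. It follows that a node at depth $t$ is entered with ratio at most $2^t\sigma F/\Delta$. Each leaf visit covers a new client, so the running time is polynomial.

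A completed visit at depth $t$ covers at least $N/2$ new clients, and

$$f(A_v)\le P(v)/u_v\le N\cdot2^t\sigma F/\Delta .$$

Thus $A_v$ costs at most $2^{t+1}\sigma F/\Delta$ for each client covered during the visit. At each depth, the visits completed before the final leaf is bought cover fewer than $T$ clients in total. Together they cost at most

$$2^{\tau+2}\sigma FT/\Delta\le2^{\tau+3}\sigma F/\varepsilon .$$

The remaining visits lie on the path to the final leaf. There are at most $\tau$ of them, and each node has price at most $\sigma F$. ∎

### 4.2 Phase 2: Combining Two Scales and Rounding

We use the following result of Guha, Meyerson and Munagala [7, Lemma 4.6 and Theorem 4.1]. For the problem without outliers, one can find in polynomial time a solution whose total cost is at most 4 times the minimum of $\sum_if_iy_i+\sum_jL_j$ subject to (1) with all $z_j=1$. The next lemma is a scaled form of their greedy improvement step.

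**Lemma 4.3** *Suppose that a set of clients has a solution of (1) with all $z_j=1$, with opening cost at most $\hat F$, where $\hat F>0$, and with service cost $\Lambda\le4C$. Then we can serve all of them with opening cost at most $40\hat F/\varepsilon$ and service cost at most $\Lambda+\varepsilon C$.*

**Proof:** Multiply the opening costs by $4C/\hat F$ and apply the quoted result. We obtain a set $S$ with service cost at most $32C$ and original opening cost at most $8\hat F$.

Let $\mathrm{gain}(i)$ be the decrease in service cost when $i$ is added to $S$. We claim that

$$\sum_{i\notin S}y_i\,\mathrm{gain}(i)\ge\sum_js_j(S)-\Lambda.\tag{5}$$

Write every distance as an integral over radii. Fix a client $j$ and a radius $t$. Put $B=B(j,t)$, $n=|S\cap B|$ and $\xi_\ell=\sum_{i\in B}x_{ij}^{(\ell)}\le1$. If $n\ge r_j$, the contribution to the right side of (5) is not positive. Otherwise it equals

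$$\sum_{\ell>n}w_j^{(\ell)}\xi_\ell-\sum_{\ell\le n}w_j^{(\ell)}(1-\xi_\ell)\ \le\ w_j^{(n+1)}\Big(\sum_\ell\xi_\ell-n\Big)\ \le\ w_j^{(n+1)}\sum_{i\in B\setminus S}y_i .$$

The last expression is the contribution to the left side. This proves (5).

While the service cost exceeds $\Lambda+\varepsilon C$, inequality (5) supplies a site of positive gain with $f_i\le\mathrm{gain}(i)\,\hat F/(\varepsilon C)$. Add it to $S$. The gains sum to at most $32C$, so the added sites cost at most $32\hat F/\varepsilon$. ∎

The complete algorithm has three steps.

- **Step A – Finding the Scale:** Let $\mu_t=(1+\varepsilon)^tC/m$. At $\mu_0$ use the all-zero solution, which is feasible and cheap. Solve $LP(\mu_t)$ for $t=1,2,\dots$, and stop when the scale is not cheap or exceeds $2C$.

- **Step B – Choosing the Clients:** Let $Y$ be the set of Lemma 4.1 at the last cheap scale. If that scale exceeds $2C$, the lemma forces $|Y|=m$, and we put $Y'=Y''=\emptyset$. Otherwise the last cheap scale is $\mu_{t-1}$. Open the sites of Lemma 4.2 at scale $\mu_t$, and choose $m-|Y|$ clients outside $Y$ from those it provides. Let $Y'$ be the chosen clients that are high at $\mu_t$, and $Y''$ the rest.

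- **Step C – Rounding:** For $j\in Y\cup Y'$, take its variables $x$ from the scale at which it was chosen and divide them by $z_j$. Add the vectors $y$ of the at most two scales used, multiply by $4/\varepsilon$, and truncate at 1. Apply Lemma 4.3.

**Theorem 4.1** *If a $(\sigma,\lambda)$-complete catalogue of depth at most $\tau$ can be built in polynomial time at every scale, then there is a deterministic*

$$\Big(\frac{2^{\tau+4}\sigma}{\varepsilon}+\frac{320}{\varepsilon^2},\ (1+4\varepsilon)\lambda\Big)\text{-approximation.}$$

**Proof:** By (1), a high client has $\sum_\ell x_{ij}^{(\ell)}/z_j\le\min(1,4y_i/\varepsilon)$. So Step C produces a fractional solution that fully serves $Y\cup Y'$, with opening cost at most $\hat F=8F/\varepsilon$. Its service cost is $\Lambda=\sum_{j\in Y\cup Y'}e_j$.

Members of $Y'$ have $e_j\le\mu_t$, so Lemma 4.1 gives

$$\Lambda+\mu_t|Y''|\le\sum_{j\in Y}e_j+\mu_t(m-|Y|)\le(1+\varepsilon)^2C .$$

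In particular $\Lambda\le4C$. The final service cost is at most

$$\Lambda+\varepsilon C+\lambda\mu_t|Y''|\le\lambda(1+\varepsilon)^2C+\varepsilon C\le(1+4\varepsilon)\lambda C .$$

Lemmas 4.2 and 4.3 bound the opening cost. ∎

Inserting Lemma 3.4 and rescaling $\varepsilon$ gives our main algorithmic result.

**Theorem 4.2** *For unit weights, arbitrary requirements and arbitrary opening costs, fault–tolerant facility location with outliers has a deterministic $\big(O(\varepsilon^{-4}\log^2(1/\varepsilon)),\ 5+\varepsilon\big)$-approximation. In particular, its total cost can be approximated within an absolute constant.*

Inserting Lemma 3.5 with $\varepsilon=1/2$ gives the following.

**Theorem 4.3** *For every fixed bound $r$ on the requirements, the problem with arbitrary non-increasing weights and arbitrary opening costs has a deterministic polynomial time approximation with ratio $O(4^r)$.*

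### 4.3 A Tighter Analysis

In two cases there are catalogues with a smaller $\lambda$. Section 4.4 shows that the resulting service factor is best possible.

**Lemma 4.4** *The following catalogues can be built in polynomial time.*

*(i) For equal opening costs, an $(r,1+2\beta)$-complete catalogue of depth 1.*

*(ii) For $r\le2$ and arbitrary opening costs, a $(2,1+2\beta)$-complete catalogue of depth 2.*

*(iii) For equal opening costs and unit weights, a $(2/\varepsilon,3+2\varepsilon)$-complete catalogue of depth 1.*

**Proof:** Fix $S$ and $j\in J(S)$. Write $d_\ell=c_\ell(j,S)$, and let $i$ be the member of $S$ nearest to $j$. Suppose that $A$ contains $i$ and has $c_\ell(i,A)\le c_\ell(i,S)$ for all $\ell\le r_j$. Since $c_\ell(i,S)\le d_1+d_\ell$, we have $c_1(j,A)\le d_1$ and $c_\ell(j,A)\le2d_1+d_\ell$. As $W_jd_1\le s_j(S)$,

$$s_j(A)\le s_j(S)+2d_1\big(W_j-w_j^{(1)}\big)\le(1+2\beta)\mu.\tag{6}$$

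For (i), create for each site $i$ a node carrying the $r$ sites nearest to $i$, counting $i$ first. Choose the nodes of the members of $S$ and apply (6).

For (ii), create a root for each single site, and below every root a leaf for each single site. For $i\in S$, choose the leaf $\{i\}$ below the root $\{i'\}$, where $i'$ is the nearest other member of $S$, or $i'=i$ if there is none. The chosen leaves cost $f(S)$, and the chosen roots cost at most $f(S)$. Again (6) applies.

For (iii), create for each client $k$ a node carrying its $r_k$ nearest sites. Choose the nodes of the representatives of Section 3.1. Each serves its representative at cost at most $\mu$. By Proposition 3.1, they contain at most $|S|/\eta\le2|S|/\varepsilon$ sites in total, and they cover $J(S)$ with $\lambda=3+2\varepsilon$. ∎

**Theorem 4.4** *There is a deterministic $(K,\ 1+2\beta+\varepsilon)$-approximation in each of the following cases:*

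- *equal opening costs and arbitrary non-increasing weights, with $K=O(r/\varepsilon+1/\varepsilon^2)$;*
- *$r\le2$, arbitrary opening costs and arbitrary non-increasing weights, with $K=O(1/\varepsilon^2)$;*
- *equal opening costs and unit weights, with $K=O(1/\varepsilon^2)$. Here $1+2\beta=3-2/r$.*

**Proof:** Apply Theorem 4.1 to Lemma 4.4 and rescale $\varepsilon$. In the last case, use (i) if $r\le1/\varepsilon$. Otherwise use (iii), noting that $3+2\varepsilon\le3-2/r+4\varepsilon$. ∎

### 4.4 The Price of Backups

In a $d$-regular graph, let $e(T)$ be the number of pairs consisting of a vertex of $T$ and an edge from it into $T$.

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [17] states the following. For every $\gamma>0$ there is $\delta>0$ such that, given a $d$-regular graph on a vertex set $V$ and $s=\delta|V|$, it is NP-hard to distinguish between:

- **Yes:** some set $U$ of $s$ vertices has $e(U)\ge(1-\gamma)ds$;
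- **No:** every set $T$ of $s$ vertices has $e(T)\le\gamma ds$.

We may assume $s\ge2$. The No case extends to larger sets by a standard argument (compare [18]).

**Proposition 4.5** *In the No case, if $M\ge1$ and $|T|\le Ms$, then $e(T)\le2M^2\gamma ds$.*

**Proof:** If $|T|\le s$, enlarge $T$ to size $s$. Otherwise a random $s$-subset of $T$ retains each edge inside $T$ with probability at least $s(s-1)/|T|^2\ge1/(2M^2)$. ∎

Fix $r\ge2$ and positive rational weights $w^{(1)}\ge\dots\ge w^{(r)}$, with sum $W$ and $\beta=1-w^{(1)}/W$. Given a graph, we build an instance in which every client has these weights.

- The sites are $V\times\{1,\dots,r\}$, each of cost 1.
- There is a client for every vertex $v$ and every sequence of $r$ edges at $v$, with repetitions allowed.
- If these edges lead to $u_1,\dots,u_r$, the client is at distance 1 from the sites $(u_1,1),\dots,(u_r,r)$ and at distance 3 from all other sites.
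- Two distinct sites, or two distinct clients, are at distance 2.

This is a metric, of the kind used in [6]. Put $m=\lceil sd^r/2\rceil$, $F=rs$ and $C=mW$.

**Lemma 4.6** *For all $K\ge1$ and $\varepsilon>0$, the following holds if $\gamma$ is small enough in terms of $r$, $K$ and $\varepsilon$. In the Yes case, some solution has opening cost $F$ and service cost $C$. In the No case, every solution with opening cost at most $KF$ has service cost at least $(1-\varepsilon)(1+2\beta)C$.*

**Proof:** In the Yes case, open $U\times\{1,\dots,r\}$. Of the $sd^r$ clients with $v\in U$, at most an $r\gamma$ fraction have some $u_\ell\notin U$. For $\gamma\le1/(2r)$, at least $m$ clients remain, and each pays $W$.

In the No case, let $T$ be the set of vertices that have an open site, so $|T|\le Krs$. Let $\pi_v$ be the fraction of the edges at $v$ that lead into $T$. The number of clients with two or more open sites at distance 1 is at most $r^2d^r\sum_v\pi_v^2$.

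Take $\zeta\in(0,1)$ and let $Q=\{v:\pi_v>\zeta\}$. By regularity, $\sum_v\pi_v=|T|$. Hence $|Q\cup T|\le Ms$ for $M=2Kr/\zeta$. Proposition 4.5 gives

$$\zeta d|Q|\le e(Q\cup T)\le2M^2\gamma ds,$$

and so

$$\sum_v\pi_v^2\le\zeta|T|+|Q|\le\big(\zeta Kr+2M^2\gamma/\zeta\big)s .$$

Choose first $\zeta$ and then $\gamma$ to make this at most $\varepsilon s/(2r^2)$. Then at most $\varepsilon m$ clients have two open sites at distance 1. Every other served client pays at least

$$w^{(1)}+3\big(W-w^{(1)}\big)=(1+2\beta)W. \qquad ∎$$

**Theorem 4.5** *Assume SSEH and $P\ne NP$. Fix $r\ge2$ and a weight vector as above. Even for equal opening costs and this common weight vector, there is no $(K,\ 1+2\beta-\varepsilon)$-approximation for any constants $K$ and $\varepsilon>0$. The total cost cannot be approximated within $1+2\beta-\varepsilon$ either.*

**Proof:** The construction has polynomial size for fixed $r$, so the first claim follows from Lemma 4.6.

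For the second, give every site the cost $\varep'C/(rs)$ for a small constant $\varepsilon'>0$. In the Yes case, the total cost is at most $(1+\varepsilon')C$. In the No case, a solution of total cost at most $3C$ opens at most $3rs/\varepsilon'$ sites. By Lemma 4.6 with $K=3/\varepsilon'$, it then pays at least $(1-\varepsilon')(1+2\beta)C$ for service. ∎

For unit weights and $r\ge3$, this conditional lower bound is at least $7/3-\varepsilon$. That exceeds both the factor 1.7245 known without outliers [1] and the factor 2 known without backups [12].

Two questions remain open. For unit weights and arbitrary opening costs, our bounds on the service factor are $3-2/r$ and 5. We also do not obtain a ratio independent of $r$ for arbitrary weights; by Theorem 4.1, catalogues with bounded $\sigma$, $\lambda$ and depth would suffice. The constants in our opening factors are large, and we have not tried to optimize them.
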